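# The High-Confidence Staircase of Minimax Expected Length for a Bounded Normal Mean

Claude

*Autonomous unpublished manuscript*

## 1 Summary

Let $X\sim\mathcal N(\theta,1)$ with $|\theta|\le\tau$. We compare $V(\tau)$, the minimax expected measure of a $1-\alpha$ confidence set, with $N(\tau)$, the least length of a fixed-length confidence interval. For every $\alpha<1/2$, the two agree at exactly one positive value of $\tau$. As $\alpha\to0$, the graph of $V$ approaches a staircase, uniformly over its infinitely many steps. With $z=z_{1-\alpha/2}$, the steps have width about $z$ and levels

$$2z+\frac2z\log\cos\frac{\pi}{k+1},\qquad k=2,3,\dots.$$

These are also the levels of $N$. A data-dependent length postpones each rise by $\sqrt{\log\log(1/\alpha)}+O(1)$. Away from the rises, least favorable priors concentrate near a lattice of spacing $2z$. For each sufficiently small fixed $\alpha$, the coefficient of $\tau^{-3}$ in the large-$\tau$ expansion of $V$ oscillates and has no limit.

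## 2 Introduction

Write $c=z_{1-\alpha}$ and $z=z_{1-\alpha/2}$ for the one-sided and two-sided normal critical values. Evans, Hansen and Stark [2005] proved that the interval of Pratt [1961], truncated to $[-\tau,\tau]$, has minimax expected measure exactly when $\tau\le2c$.

Table 1 of their technical report has a curious feature. At 95% confidence, the excess of the best fixed length over the minimax expected length falls from 25% at $\tau=1.75$ to 0% at $\tau=3.25$. It then returns to about 5%. We ask whether this dip is an accident, and what is gained by letting the length depend on the data.

### 2.1 Earlier work

Zeytinoglu and Mintz [1984] solved the fixed-length problem by dividing the parameter interval into cells as wide as the confidence interval; see also Drees [1999]. Their construction is our starting point. Donoho [1994] and Armstrong and Kolesár [2018] compare affine fixed-length intervals with more general procedures up to constant factors.

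For expected measure, Evans, Hansen and Stark established a Bayes/minimax duality, which Schafer and Stark [2009] used to approximate minimax sets numerically. The Bayes procedures are due to Pratt. Yu and Hoff [2018] describe them by how each test divides its error between the two tails, and we use that description.

For point estimation under squared error, Bickel [1981] showed that the minimax risk is $1-\pi^2/\tau^2+o(\tau^{-2})$ and that a $\cos^2$ density is approximately least favorable. For large $\tau$, the steps studied here have height of order $\tau^{-3}$, so an expansion of that type cannot detect them.

### 2.2 What a random length buys

At $\tau=2c$ the truncated Pratt interval has constant length, which explains the dip. We show that $V=N$ nowhere else.

At high confidence, however, the dip nearly recurs on every step of a staircase. One way to see the staircase is to ask among how many tails $\alpha$ must be divided to give the minimax length. Define $\kappa$ by $V(\tau)=2z_{1-\alpha/\kappa}$. If $\tau/z>1$ is held fixed and $\alpha\to0$, then $\kappa$ tends to one of the numbers

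$$1,\quad\sqrt2,\quad\frac{1+\sqrt5}{2},\quad\sqrt3,\quad\dots,\quad2\cos\frac{\pi}{k+1},\quad\dots,$$

where $k=\lceil\tau/z\rceil$. The fixed length moves from level $k$ to level $k+1$ near $\tau=kz$. The expected length makes the same move about $\sqrt{\log\log(1/\alpha)}$ later.

The staircase results require $\alpha$ to be below an absolute constant that we have not computed. We do not claim them at 95% confidence.

### 2.3 Outline

The results are stated in § 3 and proved in § 4. Appendix A derives the fixed-length solution in the form we need.

## 3 Principal Results

### 3.1 Framework and notation

Throughout, $0<\alpha<1/2$ and $\Theta=[-\tau,\tau]$. Let $\varphi$ be the standard normal density, and put

$$Q(s)=\int_s^\infty\varphi,\qquad\Psi(s)=\int_s^\infty Q.$$

A randomized confidence set is a measurable function $d:\Theta\times\mathbb R\to[0,1]$ with $\mathbb E_\zeta d(\zeta,X)\ge1-\alpha$ for all $\zeta\in\Theta$. Its measure at $x$ is $|d|(x)=\int_\Theta d(\zeta,x)\,d\zeta$. Define

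$$V(\tau)=\inf_d\sup_{\theta\in\Theta}\mathbb E_\theta|d|(X).$$

Intersecting a confidence set with a smaller interval shows that $V$ is nondecreasing.

For a prior $\mu$ on $\Theta$, let $\mathbb P_\mu$ be the marginal law of $X$, with density $f_\mu$. Let $\beta_\mu(\zeta)$ be the least $\mathbb P_\mu$-probability of acceptance among level-$\alpha$ tests of $\theta=\zeta$. By the identity of Ghosh [1961] and Pratt [1961], the Bayes risk is

$$B(\mu)=\inf_d\mathbb E_\mu|d|(X)=\int_\Theta\beta_\mu(\zeta)\,d\zeta.$$

It is attained by the procedure $d^\mu$ that inverts the most powerful tests. The duality theorem of Evans, Hansen and Stark says that $V(\tau)=\sup_\mu B(\mu)$.

The functional $B$ is an infimum of weakly continuous linear functionals, so the supremum is attained. A maximizer is called *least favorable*. By concavity, some maximizer is symmetric.

Unless $\mu$ is the point mass at $\zeta$, the likelihood ratio

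$$\rho_\zeta(x)=f_\mu(x)/\varphi(x-\zeta)$$

is strictly convex. The most powerful test is then a.e. unique, and it accepts on an interval containing $[\zeta-c,\zeta+c]$. This interval is $[\zeta-c,\infty)$ if $\mu$ has no mass to the right of $\zeta$, and $(-\infty,\zeta+c]$ if $\mu$ has no mass to the left. Otherwise it is a bounded sublevel set of $\rho_\zeta$.

### 3.2 When a fixed length is minimax

A *pair* is a point $(u,v)\in[c,\infty]^2$ with $Q(u)+Q(v)=\alpha$. To *use* the pair at $\zeta$ is to accept $\zeta$ when $\zeta-u\le X\le\zeta+v$.

For $k\ge2$, a *$k$-chain* is a sequence of pairs $(u_j,v_j)$, $1\le j\le k$, such that for some finite $\ell_k$,

$$u_1=v_k=\infty,\qquad v_j+u_{j+1}=\ell_k\quad(1\le j<k).\tag{1}$$

There is exactly one $k$-chain, and $2c=\ell_2<\ell_3<\dots<2z$ (Lemma 1). Put $\ell_1=0$.

Let $N(\tau)$ be the least length of a fixed-length $1-\alpha$ confidence interval on $\Theta$. In this notation, the solution of Zeytinoglu and Mintz is

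$$N(\tau)=\min_{k\ge1}\max(\ell_k,\,2\tau/k),\tag{2}$$

and some interval attains this length. For $k\ge2$, therefore, $N=\ell_k$ on $[(k-1)\ell_k/2,\,k\ell_k/2]$. It rises linearly to $\ell_{k+1}$ on $[k\ell_k/2,\,k\ell_{k+1}/2]$.

**Theorem 1** *For all $0<\alpha<1/2$ and $\tau>0$, $V(\tau)\le N(\tau)$, with equality if and only if $\tau=2c$.*

### 3.3 The staircase

For small $\alpha$, put

$$h_k=\frac1{zk^3},\qquad r=\sqrt{2\log z}.$$

**Theorem 2** *There are absolute constants $\alpha_0>0$ and $C$ such that the following hold for all $\alpha\le\alpha_0$ and all $k\ge2$.*

*(i) The levels satisfy*

$$0\le\ell_k-\Big(2z+\frac2z\log\cos\frac\pi{k+1}\Big)\le\frac{Ch_k}{z^2}.$$

*In particular, $h_k/C\le\ell_{k+1}-\ell_k\le Ch_k$.*

*(ii) For $0\le s\le z$,*

$$V\big((k-1)z+s\big)\ge\ell_k-Cz\Psi(s)\,h_k.$$

*(iii) For $0\le M\le r$,*

$$V(kz+r-M)\le\ell_k+Ce^{-M^2/3}h_k,$$

*and a nonrandomized confidence interval achieves this bound.*

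Because $\Psi(s)\le\varphi(s)/s^2$, we have $z\Psi(r)\le1/\log z$. Hence, after enlarging $C$,

$$\frac{|V(\tau)-\ell_k|}{\ell_{k+1}-\ell_k}\le C\Big(\frac1{\log z}+e^{-M^2/3}\Big)\quad\text{for }(k-1)z+r\le\tau\le kz+r-M.\tag{3}$$

The error is measured against the height of a single step, and the bound does not depend on $k$.

**Corollary 1** *Let $\alpha\to0$.*

*(a) If $\gamma>1$ is fixed and $k=\lceil\gamma\rceil$, then $\alpha/Q\big(V(\gamma z)/2\big)\to2\cos\frac\pi{k+1}$.*

*(b) Fix $q\in(0,1)$. Let $\tau_V$ and $\tau_N$ be the infima of the values of $\tau$ at which $V$ and $N$, respectively, are at least $(1-q)\ell_k+q\ell_{k+1}$. Then, uniformly in $k\ge2$,*

$$\tau_V-\tau_N=\sqrt{\log\log(1/\alpha)}+O(1).$$

**Corollary 2** *For fixed $\alpha\le\alpha_0$, define $R$ by*

$$V(\tau)=2z-\frac{\pi^2z}{\tau^2}+\frac{\pi^2z^2}{\tau^3}R(\tau).$$

*Then, with absolute implied constants,*

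$$\liminf_{\tau\to\infty}R(\tau)=2+O(1/\log z),\qquad\limsup_{\tau\to\infty}R(\tau)=4+O(1/\log z).$$

*Thus $R$ has no limit when $\alpha$ is sufficiently small.*

### 3.4 Least favorable priors

Let $\Lambda_k=\{(2j-k)z:1\le j\le k-1\}$.

**Theorem 3** *There are absolute constants $\alpha_0>0$ and $C$ with the following property. Let $\alpha\le\alpha_0$, $k\ge3$, and $\tau=(k-1)z+s$ with $1\le s\le z-1$. Then every least favorable prior $\mu$ satisfies*

$$\mu\{\theta:\operatorname{dist}(\theta,\Lambda_k)\ge t\}\le C(z/s)^2e^{-st/2},\qquad0\le t\le s.\tag{4}$$

*If $k$ and $\tau/z\in(k-1,k)$ are fixed and $\alpha\to0$, the mass of $\mu$ within distance $1$ of $(2j-k)z$ tends to*

$$\frac{2\sin\frac{j\pi}{k+1}\,\sin\frac{(j+1)\pi}{k+1}}{(k+1)\cos\frac\pi{k+1}},\qquad1\le j\le k-1.\tag{5}$$

When $s$ is a fixed fraction of $z$, the prior therefore forms clusters of width $O(1/z)$ at spacing $2z$, however large $k$ is. The weights (5) are a discrete analogue of Bickel's density. They are also the edge frequencies of the maximal entropy Markov chain [Parry, 1964] on a path with $k$ vertices.

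## 4 Proofs

### 4.1 Theorem 1

The inequality $V\le N$ is immediate.

The Bayes procedure for the point mass at $0$ is the truncated Pratt interval

$$[\min(0,x-c),\,\max(0,x+c)]\cap\Theta.$$

Its length is continuous in $x$. The length equals $2\min(\tau,c)$ at $x=0$ and $\tau$ for large $x$, so it can be constant only if $\tau=2c$. In that case it equals $2c$ for every $x$, and hence $N(2c)\le2c=B(\delta_0)\le V(2c)$.

Conversely, suppose $V(\tau)=N(\tau)$. Then some procedure $d$ has $|d|\le V(\tau)$ everywhere. Let $\mu$ be symmetric and least favorable. Since

$$V(\tau)=B(\mu)\le\mathbb E_\mu|d|(X)\le V(\tau),$$

we have $d=d^\mu$ a.e., and $|d^\mu|$ is a.e. constant. It remains to show that $\mu=\delta_0$.

Suppose instead that $t=\max\operatorname{supp}\mu>0$. For $|\zeta|<t$, let $b(\zeta)<\infty$ be the right endpoint of the acceptance interval. For $x>\tau+c$,

$$|d^\mu|(x)=\tau-t+\operatorname{Leb}\{\zeta\in(-t,t):b(\zeta)\ge x\}.$$

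The last term tends to $0$ as $x\to\infty$, but it is positive for every $x$. Indeed, the posterior mean $\bar\theta(x)$ lies in $(-t,t)$. For $\bar\theta(x)<\zeta<t$ we have $\rho_\zeta'(x)=(\bar\theta(x)-\zeta)\rho_\zeta(x)<0$, so $x<b(\zeta)$. Thus $|d^\mu|$ is not a.e. constant, a contradiction. □

### 4.2 Chains and cells

**Lemma 1** *For each $k\ge2$ there is a unique $k$-chain, and $2c=\ell_2<\ell_3<\dots<2z$. The $v_j$ increase, $u_j=v_{k+1-j}$, and all finite entries lie in $[c,2z-c]$.*

**Proof.** Given $\ell$, start from $v_1=c$ and solve

$$u_{j+1}=\ell-v_j,\qquad Q(v_{j+1})=\alpha-Q(u_{j+1})$$

for as long as possible. We claim that $v_1,\dots,v_k$ are defined and finite exactly when $\ell$ exceeds some number $\ell_k$. We also claim that, on this range, $v_k$ is continuous and decreasing in $\ell$ and tends to $\infty$ as $\ell\downarrow\ell_k$.

This holds for $k=2$, with $\ell_2=2c$. If it holds for $k$, then $u_{k+1}=\ell-v_k$ increases from $-\infty$ to $\infty$. It equals $c$ at a unique $\ell_{k+1}>\ell_k$, and the claims follow for $k+1$. This proves existence and uniqueness.

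At $\ell=2z$, induction gives $v_j<z$ for all $j$, so $\ell_k<2z$. The map $v_j\mapsto v_{j+1}$ is increasing and $v_2>v_1$, so the $v_j$ increase. The reflection of a chain is a chain, which gives the symmetry. The bounds on the entries follow from (1). □

The *mixture* of several pairs, with given weights, is the pair obtained by averaging their tail probabilities $Q(u)$ and $Q(v)$. Since $Q^{-1}$ is convex on $[0,1/2]$, each entry of a mixture is at most the corresponding average of entries.

Write $[y]_\omega=\min(\max(y,0),\omega)$.

**Lemma 2** *Let $t_{j+1}=t_j+\ell$ and $0<\omega\le\ell$. Use an arbitrary pair $(u_j,v_j)$ on the cell $[t_j,t_j+\omega]$, $1\le j\le n$. At $X=x$, the accepted points of these cells have measure*

$$\omega-[t_1+\omega-u_1-x]_\omega-[x-v_n-t_n]_\omega-\sum_{j=1}^{n-1}\big([y_j+\delta_j]_\omega-[y_j]_\omega\big),\tag{6}$$

*provided $\delta_j=\ell-v_j-u_{j+1}$ is finite for $j<n$. Here $y_j=x+u_{j+1}-t_{j+1}$.*

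**Proof.** Cell $j$ contributes $[x+u_j-t_j]_\omega-[x-v_j-t_j]_\omega$. Add these, and use $x-v_j-t_j=y_j+\delta_j$ and $[y]_\omega=\omega-[\omega-y]_\omega$. □

We use two consequences. For the $k$-chain with $\ell=\ell_k$, expression (6) is identically $\omega$. If $\delta_j\ge\delta>0$, the $j$th summand is nonnegative, and it is at least $\delta$ when $0\le y_j\le\omega-\delta$.

For the rest of § 4, $\alpha$ is below a sufficiently small absolute constant. The symbols $\lesssim$, $\asymp$ and $O$ involve absolute constants unless stated otherwise. The bounds $x\le\varphi(x)/Q(x)\le x+1/x$ give

$$z-c=\frac{\log2}{z}+O(z^{-3}).\tag{7}$$

All finite chain entries, and also $\ell_k/2$, are therefore $z+O(1/z)$. At such points $\varphi\asymp z\alpha$, $Q\asymp\alpha$ and $\Psi\asymp\alpha/z$.

### 4.3 Theorem 2(i)

We turn the chain equations into a perturbed eigenvalue problem for a path.

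For any pair, define $\epsilon$ by

$$e^{-z(u-z)}+e^{-z(v-z)}=2(1-\epsilon).$$

Write a finite pair as $u=H(b)-b$, $v=H(b)+b$. Then $H$ is even, $H(0)=z$, and implicit differentiation gives $H'(b)=\tanh(bH(b))$. Hence

$$-\log(1-\epsilon)=z(H-z)-\log\cosh(zb)=z\int_0^{|b|}\big(\tanh(tH(t))-\tanh(tz)\big)\,dt\ge0.$$

If $H(b)\le2z$, then $H(t)-z\le zt^2$ for $|t|\le|b|$, so

$$0\le\epsilon\le z^2b^4.\tag{8}$$

For the pairs $(c,\infty)$ and $(\infty,c)$, passage to the limit and (7) give $0\le\epsilon\lesssim z^{-2}$.

Now take the $k$-chain, with associated values $\epsilon_j$ and $b_j$. Put $\kappa=2e^{z(\ell_k/2-z)}<2$, and define

$$\xi_0=0,\qquad\xi_1=1,\qquad\xi_{j+1}=e^{z(\ell_k/2-v_j)}\xi_j\quad(1\le j\le k).$$

Then $\xi_{k+1}=0$, and (1) gives $\xi_{j-1}=e^{z(\ell_k/2-u_j)}\xi_j$. Therefore

$$\xi_{j-1}+\xi_{j+1}=\kappa(1-\epsilon_j)\xi_j,\qquad1\le j\le k.\tag{9}$$

The sequence $\xi$ is concave by (9) and symmetric by Lemma 1. For $2\le j\le(k+1)/2$, this gives

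$$1\le e^{-2zb_j}=\frac{\xi_{j+1}}{\xi_{j-1}}\le\frac{j+1}{j-1}.$$

Put $j_*=\min(j,k+1-j)$. With (8), we obtain

$$\epsilon_j\lesssim z^{-2}j_*^{-4},\qquad1\le j\le k.\tag{10}$$

Let $e_j=\sin\frac{j\pi}{k+1}$ and $\kappa_k=2\cos\frac\pi{k+1}$, so that $e_{j-1}+e_{j+1}=\kappa_ke_j$. Multiply (9) by $e_j$ and sum over $j$:

$$1-\frac{\kappa_k}\kappa=\frac{\sum\epsilon_je_j\xi_j}{\sum e_j\xi_j}.\tag{11}$$

In particular $\kappa\ge\kappa_k$, so $2-\kappa\le\pi^2/k^2$.

Let $\bar\xi=\max_j\xi_j$. Concavity gives $j_*\bar\xi/k\le\xi_j\le j_*$. Summing (9) and using (10),

$$2=\sum_{j=1}^k(2-\kappa+\kappa\epsilon_j)\xi_j\le\pi^2\bar\xi/k+O(z^{-2}).$$

Thus $\bar\xi\gtrsim k$, and so $\xi_j\asymp j_*$. Since $e_j\asymp j_*/k$, the right side of (11) is $O(z^{-2}k^{-3})$. Part (i) follows from $\ell_k=2z+(2/z)\log(\kappa/2)$. □

Part (i) also gives

$$0\le k(z-\ell_k/2)\lesssim1/z.\tag{12}$$

### 4.4 Theorem 2(ii)

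We construct a prior against which the fixed-length interval is nearly Bayes.

Take the $k$-chain and write $\ell=\ell_k$. Define

$$\zeta_j=\Big(j-\frac{k+1}2\Big)\ell\quad(1\le j\le k),\qquad x_j=\zeta_j+v_j=\zeta_{j+1}-u_{j+1}\quad(1\le j<k).$$

Let $\mu$ put mass $w_j$ at $x_j$, where $\sum w_j=1$ and

$$\frac{w_j}{w_{j-1}}=\frac{\varphi(v_j)}{\varphi(u_j)},\qquad2\le j\le k-1.\tag{13}$$

Then $w_j=w_{k-j}$ and $w_j\asymp w_{j-1}$. For $1\le j\le k-2$, put $\Delta_j=v_{j+1}-v_j=u_{j+1}-u_{j+2}$.

**Lemma 3** *Whenever the terms are defined, $\Delta_1=\Delta_{k-2}\asymp1/z$ and $\Delta_j\asymp\Delta_{j-1}$. Moreover,*

$$\sum_{j=1}^{k-2}w_j\Delta_j^2\lesssim w_1/z^2,\qquad w_1\lesssim k^{-3}.$$

**Proof.** The estimate for $\Delta_1$ follows from $Q(c)-Q(v_2)=Q(u_2)\asymp\alpha$. For $2\le j\le k-2$,

$$\int_{v_j}^{v_{j+1}}\varphi=\int_{u_{j+1}}^{u_j}\varphi.$$

Hence $\Delta_j\asymp\Delta_{j-1}$ and $\varphi(v_j)\Delta_j\ge\varphi(u_j)\Delta_{j-1}$. By (13), $w_j\Delta_j$ is nondecreasing, so it is at most $w_{k-2}\Delta_{k-2}\lesssim w_1/z$. Since $\sum\Delta_j\lesssim1/z$, the bound on the sum follows.

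Let primes refer to the $(k+1)$-chain. Convexity of $Q$ on $(0,\infty)$ and (13) give

$$w_{j-1}u_j'+w_jv_j'\ge w_{j-1}u_j+w_jv_j,\qquad2\le j\le k-1.$$

Also $v_1'=v_1$ and $u_k'-u_k=\Delta_1'$. Therefore

$$\ell_{k+1}=\sum_{j=1}^{k-1}w_j(v_j'+u_{j+1}')\ge\ell_k+w_1\Delta_1'.$$

Part (i) now gives $w_1\lesssim zh_k=k^{-3}$. □

The next lemma shows that $f_\mu$ has nearly the same shape around neighboring atoms. Put $G_j(t)=f_\mu(x_j+t)/w_j$.

**Lemma 4** *For $2\le j\le k-1$ and $|t|\le z+2/z$,*

$$|G_j(t)-G_{j-1}(t)|\lesssim z\Delta_{j-1}\,\varphi(\ell-|t|),\qquad\Big|\log\frac{G_j(t)}{G_{j-1}(t)}\Big|\lesssim z\Delta_{j-1}.$$

**Proof.** Write $G_j=\sum_ng_{j,n}$, where

$$g_{j,n}=\frac{w_{j+n}}{w_j}\,\varphi(n\ell+v_{j+n}-v_j-t)$$

if $1\le j+n\le k-1$, and $g_{j,n}=0$ otherwise. The terms with $n=0$ cancel in $G_j-G_{j-1}$.

Let $K$ be an absolute constant such that all ratios of consecutive $w$'s, and of consecutive $\Delta$'s, lie in $[1/K,K]$. For $n\ne0$, both $g_{j,n}$ and $g_{j-1,n}$ are at most $K^{|n|}\varphi(|n|\ell-|t|)$.

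Suppose both are nonzero. Each of

$$v_{j+n}-v_j,\qquad u_{j+n}-u_j,\qquad\Delta_{j+n-1}-\Delta_{j-1}$$

is $O(|n|K^{|n|}\Delta_{j-1})$. We have $\log(w_i/w_{i-1})=(u_i^2-v_i^2)/2$, and the arguments of $\varphi$ are $O(|n|z)$. Hence

$$|\log(g_{j,n}/g_{j-1,n})|\lesssim n^2K^{|n|}z\Delta_{j-1}.$$

If exactly one is nonzero, then $j+n\in\{1,k\}$, and Lemma 3 gives $K^{|n|}z\Delta_{j-1}\gtrsim1$. In either case,

$$|g_{j,n}-g_{j-1,n}|\lesssim z\Delta_{j-1}\,n^2K^{2|n|}\varphi(|n|\ell-|t|).$$

Summing over $n\neq0$ proves the first bound. The second follows because $\varphi(\ell-|t|)\lesssim\varphi(t)\le\min(G_j(t),G_{j-1}(t))$. □

**Proof of Theorem 2(ii).** For $\zeta=\zeta_j+t$ with $|t|\le\ell/2$, use the pair $(u_j,v_j)$, and let $A(\zeta)$ be the acceptance interval. By Lemma 2,

$$\int_{-k\ell/2}^{k\ell/2}\mathbb P_\mu(A(\zeta))\,d\zeta=\ell.\tag{14}$$

We bound the regret $E(\zeta)=\mathbb P_\mu(A(\zeta))-\beta_\mu(\zeta)\ge0$. The result is uniform in $k$ because the regret turns out to be quadratic in $\Delta_{j-1}$.

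*Interior cells.* Let $2\le j\le k-1$. Then $A(\zeta)=[a,b]=[x_{j-1}+t,\,x_j+t]$. Since $x_1<\zeta<x_{k-1}$, the optimal acceptance region is a bounded interval $[a^*,b^*]=\{\rho\le\lambda\}$, where $\rho=\rho_\zeta$. The two intervals have the same $\mathbb P_\zeta$-probability. If they differ, we may suppose by reflection that $a^*<a$ and $b^*<b$.

Put $y=\min(a-a^*,\,b-b^*)$. Then $y\le v_j-c\le2/z$, and $\rho(a-y)\le\lambda\le\rho(b-y)$. By (13),

$$1\le\frac{\rho(b-y)}{\rho(a-y)}=\frac{G_j(t-y)}{G_{j-1}(t-y)}\,e^{-(u_j+v_j)y}.$$

Lemma 4 therefore gives $y\lesssim\Delta_{j-1}$. The intervals $[a^*,a]$ and $[b^*,b]$ have the same $\mathbb P_\zeta$-probability $p$. Both lie at distance at least $c$ from $\zeta$, so $p\le\varphi(c)y$.

On $[b^*,b]$ we have $\rho\le\rho(b)$. Also $\rho(a)\le\rho(b)$, and for $x\le a$ convexity gives

$$\rho(b)-\rho(x)\le\big(\rho(b)-\rho(a)\big)\Big(1+\frac{a-x}{b-a}\Big).$$

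Under $\mathbb P_\zeta$, the mean of $a-X$ given $X\in[a^*,a]$ is at most $1/u_j\le b-a$. Hence

$$E(\zeta)\le\int_{a^*}^a\big(\rho(b)-\rho(x)\big)\varphi(x-\zeta)\,dx\le2p\big(\rho(b)-\rho(a)\big).$$

By (13), $\rho(b)-\rho(a)=w_{j-1}\big(G_j(t)-G_{j-1}(t)\big)/\varphi(u_j)$. A second use of Lemma 4 yields

$$E(\zeta)\lesssim z\,w_{j-1}\Delta_{j-1}^2\,\varphi(\ell-|t|).$$

Integrate over $|t|\le\ell/2$, sum over $j$, and apply Lemma 3. The interior cells have total regret $O(w_1\alpha/z)$.

*End cells.* For $y\ge0$,

$$\mathbb P_\mu(X>x_{k-1}+y)\le w_1\sum_{n\ge0}K^nQ(y+n\ell)\lesssim w_1Q(y).\tag{15}$$

Let $\zeta=\zeta_k+t$, so that $A(\zeta)=[\zeta-c,\infty)=[x_{k-1}+t,\infty)$. If $t\ge-c$, then $\zeta\ge x_{k-1}$ and $E(\zeta)=0$.

The remaining values of $t$ fill an interval of length $O(1/z)$. For these, the optimal region contains $[\zeta-c,\zeta+c]$, so

$$E(\zeta)\le\mathbb P_\mu(X>\zeta+c)\lesssim w_1Q(2c-z)\lesssim w_1\alpha.$$

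The first cell is symmetric. Thus the end cells also have total regret $O(w_1\alpha/z)$.

*Truncation.* Let $s'=\min(s,\ell/2)$, and restrict the parameter set to $|\zeta|\le\zeta_k+s'$. This set supports $\mu$. By (15), the restriction removes $O(w_1\Psi(s'))$ from (14). Both $\alpha/z$ and $\Psi(s')$ are $O(\Psi(s))$ for $0\le s\le z$. Hence

$$V\big((k-1)z+s\big)\ge V(\zeta_k+s')\ge B(\mu)\ge\ell_k-O\big(w_1\Psi(s)\big).$$

Since $w_1\lesssim zh_k$, this proves (ii). □

### 4.5 Theorem 2(iii)

We attach a short extra cell to each end of a $k$-cell procedure. This lengthens the interval for some values of $X$, and we arrange for shorter lengths on both sides of those values to compensate.

Let $M_0$ be a large absolute constant. If $M<M_0$, the claim follows from the fixed-length interval of length $\ell_{k+1}$, because $kz+r\le(k+1)\ell_{k+1}/2$ by (12). So assume $M_0\le M\le r$, and put

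$$\varepsilon=e^{-M^2/3},\qquad\ell=(1-\varepsilon)\ell_k+\varepsilon\ell_{k+4},\qquad s=r-M+1.$$

By (12), $k\ell/2+s\ge kz+r-M$. By part (i), $\ell-\ell_k\lesssim\varepsilon h_k$. It thus suffices to construct a confidence interval for $|\theta|\le k\ell/2+s$ with expected length at most $\ell$.

*The procedure.* Let $\sigma(1)=2$, $\sigma(k)=k+3$, and $\sigma(j)=j+2$ for $1<j<k$. Let $(u_j,v_j)$ now denote the mixture of two pairs: pair $j$ of the $k$-chain, with weight $1-\varepsilon$, and pair $\sigma(j)$ of the $(k+4)$-chain, with weight $\varepsilon$.

Divide $[-k\ell/2,k\ell/2]$ into $k$ cells of width $\ell$, and use these pairs in order. Add a cell of width $s$ at each end, using $(\infty,c)$ on the left and $(c,\infty)$ on the right.

The procedure is symmetric and has coverage $1-\alpha$. Both endpoints of the acceptance region are nondecreasing in $\zeta$, so the confidence set is an interval.

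*Its length.* By the mixture inequality, every $\delta_j=\ell-v_j-u_{j+1}$ is nonnegative. The map $\sigma$ skips an index at each end, so

$$\delta_1=\delta_{k-1}\ge\delta:=\varepsilon\Delta_2\asymp\varepsilon/z,$$

where $\Delta_2$ belongs to the $(k+4)$-chain.

We also have $u_k=c+O(1/z)$ and $Q(v_k)\ge\varepsilon Q(2z-c)$. The latter gives $v_k\le2z-c+M^2/(3z)$, and hence

$$v_k+c-\ell\le D:=M^2/z\le1.$$

Put $y=x+c-k\ell/2$. The right extra cell contributes $[y]_s$ to the length. Together with the right boundary term of (6), it contributes at most

$$[y]_s-[y-D]_\ell\le D\,1[y>0]-1[y>s+2].$$

In (6), $y_{k-1}=y+\ell+u_k-c$, so the last summand is at least $\delta$ when $-c\le y\le-1$. The mirror images of these statements hold at the left end. The length is therefore at most

$$\ell+g(x+c-k\ell/2)+g(-x+c-k\ell/2),$$

where

$$g(y)=D\,1[y>0]-1[y>s+2]-\frac\delta2\,1[-c\le y\le-1].$$

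The factor $1/2$ covers the case $k=2$, in which the first and last summands coincide.

*Its expected length.* We show that $\mathbb Eg(Y)\le0$ for $Y\sim\mathcal N(\eta,1)$ and every real $\eta$.

If $\eta\ge4-M$, then for large $z$,

$$\mathbb P(Y>s+2)\ge Q(r-1)\ge\frac{\varphi(r-1)}r=\frac{e^{r-1/2}}{\sqrt{2\pi}\,rz}\ge\frac{r^2}z\ge D.$$

The second term of $g$ then outweighs the first.

Now let $\eta<4-M$. By the monotone likelihood ratio property, $\mathbb P(-c\le Y\le-1)/\mathbb P(Y>0)$ is at least its value at $\eta=4-M$. That value is at least $1/(2Q(M-4))$. So the third term of $g$ outweighs the first provided

$$z\delta\ge4M^2Q(M-4).$$

Since $z\delta\gtrsim e^{-M^2/3}$, this holds when $M_0$ is large enough. □

### 4.6 Corollaries 1 and 2

**Proof of Corollary 1.** For (a), part (i) and (3) with $M=r$ give

$$V(\gamma z)/2=z+z^{-1}\Big(\log\cos\frac\pi{k+1}+o(1)\Big).$$

Now use $Q(z+y/z)\sim(\alpha/2)e^{-y}$, which holds uniformly for bounded $y$.

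For (b), equations (2) and (12) give $\tau_N=kz+O(1/z)$. Apply (3) to $k$ and to $k+1$. For small $\alpha$, this gives $kz+r-M\le\tau_V\le kz+r$, with $M$ depending only on $q$. Finally, $z^2\sim2\log(1/\alpha)$, so $r=\sqrt{\log\log(1/\alpha)}+o(1)$. □

**Proof of Corollary 2.** Write $\tau=(k+1-y)z$ with $0\le y\le2$, and let $k\to\infty$ with $\alpha$ fixed. Uniformly in $y$, we have $\tau^3h_k\to z^2$ and

$$\frac2z\log\cos\frac\pi{k+1}=-\frac{\pi^2z}{\tau^2}+\frac{\pi^2z^2}{\tau^3}\big(2y+o(1)\big).$$

Theorem 2, with $M=r$ and $s=r$, and the monotonicity of $V$ give

$$R(\tau)\le2y+O(z^{-2/3})+o(1)\quad\text{for }1\le y\le2,$$

$$R(\tau)\ge2y-O(1/\log z)-o(1)\quad\text{for }1-r/z\le y\le2-r/z.$$

As $k$ varies, each range covers all large $\tau$. This bounds the limit superior from above and the limit inferior from below. Taking $y=1$ in the first line and $y=2-r/z$ in the second gives the opposite bounds. □

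### 4.7 Theorem 3

**Concentration.** We construct a procedure whose measure never exceeds $\ell_k$ and is smaller when $X$ is far from $\Lambda_k$.

Take $\ell=\ell_k$ and $\zeta_j$ as in § 4.4, and put $s'=\tau-\zeta_k$. By (12), $\zeta_j=(2j-k-1)z+O(1/z)$ and $s'=s+O(1/z)$. The set $\Theta$ consists of $k$ blocks $[\zeta_j-s',\zeta_j+s']$, separated by $k-1$ gaps of width $\omega=\ell-2s'\ge1$.

Use the $k$-chain on the blocks. By Lemma 2, they contribute exactly $2s'$.

On gap $j$, use the equal mixture of three pairs: pairs $j$ and $j+1$ of the $k$-chain, and pair $j$ of the $(k-1)$-chain. Both tail probabilities of this mixture are $\gtrsim\alpha$, so both its entries are $z+O(1/z)$. By the mixture inequality, every $\delta_j$ in (6) is at least

$$\delta:=(\ell_k-\ell_{k-1})/3\asymp h_k.$$

Apply (6) to the gaps. Up to errors $O(1/z)$ in the endpoints:

- the $j$th summand is at least $\delta$ for $x\in[(2j-k)z+s,\ (2j+2-k)z-s]$;
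- the left boundary term is at least $\delta$ for $x\le(2-k)z-s$;
- the right boundary term is at least $\delta$ for $x\ge(k-2)z+s$.

Thus, for an absolute constant $C_1$, the procedure satisfies

$$|d|\le\ell_k-\delta\,1_F,\qquad F=\{x:\operatorname{dist}(x,\Lambda_k)\ge s+C_1/z\}.$$

If $\mu$ is least favorable, then $V(\tau)=B(\mu)\le\ell_k-\delta\,\mathbb P_\mu(F)$. Theorem 2(ii) gives

$$\mathbb P_\mu(F)\lesssim z\Psi(s)\le z\varphi(s)/s^2.\tag{16}$$

Suppose $\operatorname{dist}(\theta,\Lambda_k)\ge t$, where $0\le t\le s$. Each component of $F$ has length at least $1$. Hence $F$ contains an interval of length $1/z$ lying within $s-t+(C_1+1)/z$ of $\theta$, and so

$$\mathbb P_\theta(F)\gtrsim\varphi(s-t)/z\ge\varphi(s)e^{st/2}/z.$$

Comparison with (16) proves (4).

**Weights.** Fix $k$ and $\tau/z\in(k-1,k)$, and let $\alpha\to0$. Pass to a subsequence along which the mass within distance $1$ of $(2j-k)z$ tends to some $m_j$. By (4), $\sum m_j=1$.

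Fix $p_1=1$, $p_k=0$, and $p_2,\dots,p_{k-1}\in(0,1)$. For small $\alpha$, the interval $[-k\ell_k/2,k\ell_k/2]$ contains $\Theta$. Divide it into $k$ equal cells, and on cell $j$ use the pair with $Q(v_j)=\alpha p_j$. By part (i) of Theorem 2,

$$z\delta_j\to\log\big(\kappa_k^2\,p_j(1-p_{j+1})\big).$$

The boundary terms of (6) vanish, and the $j$th summand is at most $|\delta_j|$ in absolute value. That summand equals $\delta_j$ when $x$ is within $z/2$ of $(2j-k)z$. It vanishes when $x$ is within $z/2$ of any other point of $\Lambda_k$. Therefore

$$V(\tau)=B(\mu)\le\ell_k-\sum_jm_j\delta_j+o(1/z).$$

Theorem 2(ii) gives $V(\tau)\ge\ell_k-o(1/z)$. Hence

$$\sum_{j=1}^{k-1}m_j\log\big(\kappa_k^2\,p_j(1-p_{j+1})\big)\le0$$

for every choice of $p_2,\dots,p_{k-1}$.

At $p_j=e_{j+1}/(\kappa_ke_j)$ we have $1-p_j=e_{j-1}/(\kappa_ke_j)$, and every logarithm vanishes. This point is thus an interior maximum. Differentiating in $p_j$ gives $m_je_{j-1}=m_{j-1}e_{j+1}$, so $m_j$ is proportional to $e_je_{j+1}$. Since $\sum_je_je_{j+1}=\frac{k+1}2\cos\frac\pi{k+1}$, every subsequential limit is given by (5). □

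## A The least fixed length

For completeness we derive (2), which restates the solution of Zeytinoglu and Mintz [1984]. Here $\alpha\in(0,1/2)$ is arbitrary.

The term $k=1$ corresponds to reporting all of $\Theta$. For $k\ge2$, let $l=\max(\ell_k,2\tau/k)$, and use the $k$-chain on $k$ adjacent cells of width $l$ covering $\Theta$. By (1) and Lemma 1, parameter values more than $l$ apart have disjoint acceptance regions. The confidence set therefore lies in an interval of length $l$.

Conversely, suppose a valid interval has fixed length $l$, which we may take to be positive. Put $k=\lceil2\tau/l\rceil$, so that $l\ge2\tau/k$. We must show that $l\ge\ell_k$.

If not, then $k\ge2$, and we can choose $a<1$ with $a\ell_k>l$ and $(k-1)a\ell_k\le2\tau$. Take $\zeta_j$ and $x_j$ as in § 4.4. The points $a\zeta_j$ lie in $\Theta$, and the interval covers at most one of them.

Apply the interval to $aX+\sqrt{1-a^2}\,Z$, where $Z$ is an independent standard normal variable. This gives a randomized rule for selecting among $\zeta_1,\dots,\zeta_k$ that is correct with probability at least $1-\alpha$ under each. Its selection probabilities are continuous in $x$.

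Now compare the rule that cuts the line at $x_1<\dots<x_{k-1}$. It is correct with probability exactly $1-\alpha$ under each $\zeta_j$. It is also the a.e. unique Bayes rule for the positive weights $\lambda_j$ determined by $\lambda_j\varphi(v_j)=\lambda_{j+1}\varphi(u_{j+1})$. The two rules must then agree a.e., which continuity forbids. This proves (2). □
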